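\documentclass[onecolumn,12pt,draftcls]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\bA}{\mathbb{A}}
\newcommand{\bX}{\mathbb{X}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\tJ}{\widetilde{\mathcal{J}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\Exp}{{\sf E}}
\newcommand{\Pro}{{\sf P}}

\begin{document}

\title{Quickest Change Detection with Controlled Sensing in Systems with Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study quickest change detection when the control actions drive the monitored system, so that an observation may depend on all earlier actions and observations. Each regime is described by a class of systems that is closed under conditioning on the past and dominated on finite horizons. The action set is countable, and action costs lie between two positive constants. We show that, at false alarm rate $1/\gamma$, the optimal Lorden delay in the worst case over the post-change class is asymptotic to $\log\gamma/I$, where $I$ is a max-min Kullback-Leibler rate. One procedure, built from the pre-change class alone, attains this delay for every post-change class. No stationarity, ergodicity or moment condition is needed. The same holds under a constraint on the mean time to false alarm, provided that the pre-change class forgets its initial condition or is closed under splicing.

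We then consider finite-state systems with finitely many actions and unit costs. If the pre-change class forgets its initial condition, the procedure matches an oracle to first order for every connected hidden post-change system with finite divergences. For Markov decision processes, with a connected pre-change kernel that dominates the post-change kernel, we find the best first-order delay among procedures that detect every such change in time $\gamma^{o(1)}$. It can exceed the oracle's delay by an arbitrary factor. Finally, for general hidden systems no algorithm can approximate the optimal first-order constant within any fixed factor, even if both systems are known and connected and the pre-change system has two states.
\end{abstract}

\section{Introduction}\label{sec:intro}

In quickest change detection (QCD), an observer must raise an alarm soon after the law of the observations changes, while keeping false alarms rare \cite{lorden}. With controlled sensing, the observer also chooses an action before each observation, as in Chernoff's sequential design of experiments \cite{chernoff}.

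Our starting point is the work of Veeravalli, Fellouris and Moustakides \cite{vfm}. They consider finitely many actions and post-change parameters, a known pre-change law, and observations that are conditionally independent given the actions. Their Windowed Chernoff-CuSum procedure estimates the parameter $\theta$ from recent data and takes the action with the largest estimated Kullback-Leibler (KL) divergence. They show that its delay is asymptotic to the optimal value $\log\gamma/I^\theta$ for every $\theta$, where $\gamma$ is the mean time to false alarm (MTFA) and $I^\theta$ is the largest KL divergence available under $\theta$. They ask for extensions to dependent observations, to infinite action and parameter sets, and to unequal action costs.

Dependence is the most consequential of these. When one excites a plant, routes traffic through a network, or moves a sensor, the action changes a state, and the state is often hidden. Each part of the memoryless argument then fails. An informative state may be reachable only through uninformative actions. The log-likelihood ratio need not obey a law of large numbers. The change may destroy the observer's ability to steer, and if an adversary shapes the post-change regime there is no parameter to estimate.

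In other work on QCD with controlled sensing \cite{gopalan,xmm,cft,ucb,khh,fast}, the action selects what is observed but does not drive a state. The theory for dependent observations in \cite{lai,fuh,ft,moustakides} has no control, and its asymptotic results rest on convergence or ergodicity conditions. Controlled Markov chains with observed states are treated in \cite{nv} for sequential testing. Input design for change detection is studied in \cite{kz} for linear systems and in \cite{blh} for Markov decision processes. We know of no minimax theory for controlled systems with general or hidden memory.

We develop such a theory, and use several known ideas to do so. Our scores are logarithms of e-variables, and Lemma~\ref{lem:dual} uses their duality with the KL divergence \cite{safe}. Accumulating them in a CuSum statistic follows \cite{srr}. Testing against adaptive adversaries and against composite channels is studied in \cite{bhlp,bds}. Keeping a candidate policy only while it delivers what it promises is a device from reinforcement learning and bandit model selection \cite{rh,pdgb}. The worst-state and best-state rates compared in Theorem~\ref{th:hidden} are analogues of the lower and upper capacities of a finite-state channel \cite{pwg}. The restriction to uniformly good procedures in Theorem~\ref{th:mdp} follows \cite{lr}. Probabilistic automata were used to prove the uncomputability of a channel capacity in \cite{epg}.

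The paper is organized as follows. In Section~\ref{sec:form} we describe each regime by a class of systems, closed under conditioning and dominated on finite horizons, and define an information number $I$. In Section~\ref{sec:LB} we bound the delay, in the worst case over the post-change class, from below by $\log\gamma/I$ to first order. This holds under a constraint on the false alarm rate, and also under the MTFA constraint if the pre-change class satisfies a further assumption. In Section~\ref{sec:proc} we construct one procedure that attains the bound for all post-change classes. To first order, this covers the three extensions raised in \cite{vfm} at once, for countable action sets and bounded costs. In Section~\ref{sec:fs} we evaluate $I$ for finite-state systems. We give a condition under which the oracle's performance is attainable and computable, and show that both properties can fail without it.

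\section{Problem formulation}\label{sec:form}

Let $\bA$ be a countable set of actions and $\bX$ a standard Borel space. At time $n$ the observer draws $U_n$, uniform on $[0,1]$ and independent of the past, chooses $A_n\in\bA$, and observes $X_n\in\bX$. The \emph{record} up to time $n$ is $(U_1,X_1,\ldots,U_n,X_n)$, and it generates the $\sigma$-algebra $\cF_n$. A \emph{policy} specifies each $A_n$ as a measurable function of $U_n$ and the earlier record. A \emph{procedure} is a pair $(A,T)$ of a policy and a stopping time $T\ge1$. Action $a$ has cost $c(a)\in[1,\bar c]$, where $\bar c$ is an integer.

A \emph{history} is a finite sequence $h$ of action-observation pairs. A \emph{system} is a probability kernel $R(dx\,|\,h,a)$, which gives the conditional law of the next observation. Its \emph{residual} after $h$ is the system $R^{(h)}(dx\,|\,h',a):=R(dx\,|\,hh',a)$. We write $\cL^\pi_\sigma(R)$ for the law of the record up to a stopping time $\sigma$ when policy $\pi$ is applied to $R$.

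The pre-change system belongs to a nonempty class $\cP$, and the post-change system to a nonempty class $\cQ$. The following assumption is in force throughout.

\begin{assumption}\label{ass:adm}
Both classes are \emph{admissible}, in the following sense.
\begin{itemize}
\item[(a)] The class contains all residuals of its members.
\item[(b)] For every $\pi$ and $n$ there is a finite measure $\lambda$ such that $\cL_n^\pi(R)\le\lambda$ for every member $R$.
\end{itemize}
\end{assumption}

Condition (b) always holds if $\bX$ is finite. For general $\bX$, admissible classes include a single memoryless system, and a hidden finite-state system with all its initial distributions. Another example is the class of all adversaries who use the history to switch among finitely many memoryless systems.

We write $\Pro_\nu^{P,Q}$ and $\Exp_\nu^{P,Q}$ when $P$ generates the observations before time $\nu$, and $Q$, started from the empty history, generates them from time $\nu$ on. We write $\Pro^R$ and $\Exp^R$ when $R$ is in force throughout. The policy is understood.

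\smallskip
\noindent\textbf{False Alarm Measure.} We consider a constraint on the MTFA and a constraint on the false alarm rate:
\begin{align*}
\cC_\gamma&:=\{(A,T):\ \Exp^P[T]\ge\gamma\ \text{for all }P\in\cP\},\\
\cC'_\gamma&:=\{(A,T):\ \Pro^P(T\le n)\le n/\gamma\ \text{for all }P\in\cP\text{ and }n\ge1\}.
\end{align*}
For dependent data, a large MTFA can conceal a high probability of an early false alarm \cite{mei}. Our general lower bound over $\cC_\gamma$ therefore needs the next assumption. The results for $\cC'_\gamma$ do not.

\begin{assumption}\label{ass:ren}
At least one of the following holds.
\begin{itemize}
\item[(F)] $\cP$ is \emph{forgetful}: there is $\kappa\ge1$ such that $\cL_n^\pi(P')\le\kappa\,\cL_n^\pi(P)$ for all $P,P'\in\cP$, all $\pi$ and all $n$.
\item[(S)] $\cP$ is \emph{closed under splicing}: for every $N$ and $P^0,P^1,\ldots\in\cP$, it contains the system that follows $P^k$, started afresh, at times $kN+1,\ldots,(k+1)N$.
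\end{itemize}
\end{assumption}

A known memoryless system satisfies (F) with $\kappa=1$. So does, with constant $\kappa$, a controlled hidden Markov model whose transition probabilities are all at least $1/\kappa$ and whose observations are emitted from the new state. The adversarial class above satisfies (S).

\smallskip
\noindent\textbf{Delay Measure.} We use Lorden's measure, with time weighted by cost:
\[
\cJ_\cQ(A,T):=\sup_{P\in\cP,\,Q\in\cQ}\ \sup_{\nu\ge1}\ \esssup\ \Exp_\nu^{P,Q}\Big[\sum_{n=\nu}^Tc(A_n)\,\Big|\,\cF_{\nu-1}\Big].
\]
With unit costs the sum is $(T-\nu+1)^+$. The supremum over $Q$ includes the worst state in which the change may leave the system. In Section~\ref{sec:fs} we also treat a state that is carried across the change-point.

\smallskip
\noindent\textbf{Optimization Problem.} Given $\cP$, we seek one procedure for each $\gamma$ that minimizes $\cJ_\cQ$ to first order as $\gamma\to\infty$, simultaneously for every admissible $\cQ$.

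Let $\tau_n\le n$ be the first time at which the accumulated cost reaches $n$. Let $\cP_n^\pi$ be the convex hull of $\{\cL^\pi_{\tau_n}(P):P\in\cP\}$, closed in total variation, and define $\cQ_n^\pi$ likewise. Set
\begin{equation}\label{eq:I}
d_n:=\sup_\pi\ \min_{\xi\in\cQ_n^\pi,\ \zeta\in\cP_n^\pi}D(\xi\|\zeta),\qquad I=I(\cQ\|\cP):=\lim_{n\to\infty}\frac{d_n}{n}\in[0,\infty].
\end{equation}
The minimum and the limit exist by Lemma~\ref{lem:dual} and its proof.

\smallskip
\noindent\textbf{Notation:} We set $1/0=\infty$ and $1/\infty=0$. The minimum of $x$ and $y$ is $x\wedge y$.

\section{Universal lower bound}\label{sec:LB}

The usual lower bound \cite{lai,vfm} needs the log-likelihood ratio to concentrate, which is not available here. We show instead that a procedure restarted after each alarm produces evidence at a steady rate, and that this rate is at most $I$.

A \emph{probe} of length $n$ is a policy $\pi$ together with a bounded $\cF_{\tau_n}$-measurable \emph{score} $g$ such that $\Exp^P[e^g]\le1$ for all $P\in\cP$. A \emph{run} of the probe applies $\pi$ from the current time on, ignoring the earlier record, until the cost of the run reaches $n$. A run costs less than $n+\bar c$.

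We use the following consequence of Assumption~\ref{ass:adm}(a) repeatedly. A bound that holds for all members of a class also holds, conditionally on the past, for a run that starts at a stopping time while a member of that class is in force.

\begin{lemma}\label{lem:dual}
The number $d_n$ is the supremum of $\inf_{Q\in\cQ}\Exp^Q[g]$ over all probes of length $n$. The limit in \eqref{eq:I} exists, and $d_n\le(n+\bar c)I$.
\end{lemma}

\begin{proof}
The first statement is proved in the Appendix. It shows that $d_n$ is nonnegative and nondecreasing. The total score of $k$ consecutive runs of a probe of length $n$ defines a probe of length $k(n+\bar c)$, so $d_{k(n+\bar c)}\ge kd_n$. Hence $\liminf_m d_m/m\ge d_n/(n+\bar c)$ for every $n$, which gives the other statements.
\end{proof}

The next observation is from the proof of \cite[Theorem 1]{lai}.

\begin{lemma}\label{lem:block}
If $\Exp^P[T]\ge\gamma$ and $N<\gamma$ is a positive integer, then some $m\in\{0,N,2N,\ldots\}$ satisfies $\Pro^P(T>m)>0$ and $\Pro^P(T\le m+N\,|\,T>m)\le N/\gamma$.
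\end{lemma}

\begin{proof}
Otherwise $\Exp^P[T]\le N\sum_{k\ge0}\Pro^P(T>kN)<N\sum_{k\ge0}(1-N/\gamma)^k=\gamma$.
\end{proof}

\begin{theorem}\label{th:LB}
For admissible classes $\cP$ and $\cQ$,
\[
\liminf_{\gamma\to\infty}\ \frac1{\log\gamma}\ \inf_{(A,T)\in\cC'_\gamma}\cJ_\cQ(A,T)\ \ge\ \frac1I .
\]
Under Assumption~\ref{ass:ren}, the same holds with $\cC_\gamma$ in place of $\cC'_\gamma$.
\end{theorem}

\begin{proof}
Let $\gamma$ be large and $N:=\lceil\log^2\gamma\rceil$. Fix a procedure in the relevant family with $\cJ:=\cJ_\cQ(A,T)<\infty$. We first find a procedure $(\pi,\sigma)$ such that
\begin{equation}\label{eq:test}
\sup_{P\in\cP}\Pro^P(\sigma\le N)\le\alpha:=\frac{\kappa N}{\gamma},\qquad
\sup_{Q\in\cQ}\Exp^Q\Big[\sum_{n=1}^\sigma c(A_n)\Big]\le\cJ,
\end{equation}
where $\kappa=1$ except in case (F). For $\cC'_\gamma$ we take $(A,T)$ itself.

For $\cC_\gamma$, consider any $P\in\cP$ and $m\ge0$ with $\Pro^P(T>m)>0$. Use part of the randomness in $U_1$ to simulate a record of length $m$ from $\Pro^P(\cdot\,|\,T>m)$, and continue $(A,T)$ as if this record were the past. The resulting procedure satisfies the second bound in \eqref{eq:test}, by the definition of $\cJ$ with $\nu=m+1$. Under $P'\in\cP$, it stops within $N$ steps with probability
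\[
\alpha(P,m,P'):=\Pro_{m+1}^{P,P'}(T\le m+N\,|\,T>m).
\]

In case (F), fix $P$ and take $m$ from Lemma~\ref{lem:block}. Comparing $P'$ with the residual of $P$ after the simulated history gives $\alpha(P,m,P')\le\kappa N/\gamma$ for all $P'$.

In case (S), suppose that for each pair $(P,m)$ some $P'$ has $\alpha(P,m,P')>N/\gamma$. Choose $P^0,P^1,\ldots$ in turn, letting $P^k$ be such a $P'$ for $m=kN$ and a splice that begins with $P^0,\ldots,P^{k-1}$. The choice is arbitrary if $T\le kN$ almost surely. The splice of the whole sequence contradicts Lemma~\ref{lem:block}. This proves \eqref{eq:test}.

Now run $(\pi,\sigma)$ repeatedly, and let $K\le N$ be the number of runs completed by time $\tau_N$. Under any $P\in\cP$ we have $\Pro^P(K\ge k)\le\alpha^k$. Put $\beta:=-\log(2\alpha)>0$ and $g:=\beta K-\log2$. Then
\[
\Exp^P[e^g]\le\frac12\sum_{k\ge0}(2\alpha)^{-k}\alpha^k=1,
\]
so we have a probe of length $N$.

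The first $K+1$ runs cost at least $N$ in total, and the event $\{K\ge j-1\}$ is determined before run $j$ starts. Hence $N\le\cJ\,(\Exp^Q[K]+1)$ for every $Q\in\cQ$. Lemma~\ref{lem:dual} now gives
\[
(N+\bar c)I\ \ge\ \beta\,(N/\cJ-1)-\log2 .
\]
Since $\beta\sim\log\gamma$ and $\beta/N\to0$, the theorem follows.
\end{proof}

\section{The Optimistic Probing CuSum Procedure}\label{sec:proc}

The procedure does not estimate the post-change system. It selects among probes according to the scores that they deliver. The following lemma, proved in the Appendix, shows that countably many probes suffice.

\begin{lemma}\label{lem:list}
There is a countable set of probes, depending only on $\cP$ and the costs, with the following property. For every admissible $\cQ$ and every $0<r<I(\cQ\|\cP)$, the set contains a probe, of some length $n$, with $\inf_{Q\in\cQ}\Exp^Q[g]\ge r(n+\bar c)$.
\end{lemma}

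An \emph{entry} is a probe from this set together with a positive rational number, its \emph{claim}. Enumerate all entries, and let the $j$-th have length $n_j$, score $g_j$ and claim $r_j$. Given a threshold $b>0$, set
\[
w:=\lceil\sqrt b\,\rceil,\qquad B_M:=\max_{j\le M}\big\{(1+r_j)(n_j+\bar c)+\sup|g_j|\big\}.
\]
Let $M$ be the largest integer with $MB_M^3\le w^{1/4}$, or $M=1$ if there is none, and put $B:=B_M$. Then $M\to\infty$ as $b\to\infty$.

The policy $A^*$ consists of consecutive \emph{rounds}. Each round goes through the first $M$ entries in order of nonincreasing claim, as follows.
\begin{itemize}
\item The probe of the current entry $j$ is run repeatedly. The \emph{balance} of the entry is its total score in this round minus $r_j$ times its total cost in this round.
\item If the balance is below $-w^{2/3}$ after a run, the entry is \emph{dismissed} and the next entry becomes current.
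\item The round ends when an entry completes $w$ runs without being dismissed, or when all $M$ entries have been dismissed.
\end{itemize}
Let $Y_k$ be the score of the $k$-th run overall, and set
\[
W_k:=\max\{W_{k-1},0\}+Y_k,\qquad W_0:=0.
\]
The alarm time $T^*$ is the end of the first run with $W_k\ge b$. We call $(A^*,T^*)$ the \emph{Optimistic Probing CuSum} (OPC) procedure. We first choose the threshold.

\begin{lemma}\label{lem:FA}
If $b=\log\gamma$, then $(A^*,T^*)\in\cC_\gamma\cap\cC'_\gamma$.
\end{lemma}

\begin{proof}
As in \cite[Lemma 1]{vfm}, we compare with a Shiryaev-Roberts statistic. Let $V_0:=0$ and $V_k:=(1+V_{k-1})e^{Y_k}$, so that $V_k\ge e^{W_k}$ for $k\ge1$. Under every $P\in\cP$, the sequence $V_k-k$ is a supermartingale. If $K\le T^*$ is the index of the run that raises the alarm, then
\[
\gamma\,\Pro^P(K\le n)\le\Exp^P[V_{K\wedge n}]\le\Exp^P[K\wedge n].
\]
The right side is at most $n$, which gives membership in $\cC'_\gamma$. Letting $n\to\infty$ gives $\Exp^P[K]\ge\gamma$ if $K$ is almost surely finite, and otherwise $\Exp^P[K]=\infty$.
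\end{proof}

The next lemma explains the order of the entries. An entry whose claim is justified is rarely dismissed. The entries before it may behave erratically, but as long as they are kept they deliver a rate at least as high, up to a small total loss.

\begin{lemma}\label{lem:round}
Let $0<r'<I(\cQ\|\cP)$. For all sufficiently large $b$, the total score $G$ and total cost $\Gamma$ of a round satisfy $\Exp^Q[G-r'\Gamma]\ge0$ for all $Q\in\cQ$.
\end{lemma}

\begin{proof}
Choose a rational $r\in(r',I)$. Let $j^*$ be the entry with claim $r$ and the probe given by Lemma~\ref{lem:list}. For large $b$ we have $j^*\le M$ and $MB^3\le w^{1/4}$.

The increments of the balance of $j^*$ have nonnegative conditional means and absolute values at most $B$. By the maximal inequality for martingales, $j^*$ is dismissed with probability at most
\[
\eta:=wB^2/w^{4/3}=B^2w^{-1/3}.
\]

Every balance ends at or above $-w^{2/3}-B$. Put $\Delta:=M(w^{2/3}+B)$. Since all claims are positive, we always have $G\ge-\Delta$. We also have $\Gamma\le MBw$.

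If $j^*$ is not dismissed, then every entry used has claim at least $r$, and the last one completes $w$ runs. In that case $G\ge r\Gamma-\Delta$ and $\Gamma\ge w$. Therefore
\[
\Exp^Q[G-r'\Gamma]\ \ge\ (1-\eta)(r-r')w-\Delta-\eta\,r'MBw .
\]
Here $\eta\to0$, $\Delta\le2w^{11/12}$ and $\eta MBw\le w^{11/12}$, so the right side is positive for large $b$.
\end{proof}

\begin{theorem}\label{th:UB}
For every admissible $\cQ$,
\[
\limsup_{b\to\infty}\frac{\cJ_\cQ(A^*,T^*)}{b}\le\frac1{I(\cQ\|\cP)}.
\]
The bound remains valid if the post-change system in $\cQ$ may depend on $\nu$ and on the record before $\nu$.
\end{theorem}

\begin{proof}
We may assume $I>0$. Fix $r'\in(0,I)$, let $b$ be large, and condition on any record up to time $\nu-1$. A round that is in progress is completed at a further cost of at most $MBw$.

Let $(G_i,\Gamma_i)$, $i\ge1$, be the scores and costs of the subsequent rounds, with the policy continued past $T^*$. Let $K$ be the first index with $G_1+\cdots+G_K\ge b$. Since $W_k\ge Y_j+\cdots+Y_k$ for all $j\le k$, the alarm is raised no later than the end of round $K$. By Lemma~\ref{lem:round}, optional stopping, and $G_i\le MBw$, for every $k$ we have
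\[
r'\,\Exp\Big[\sum_{i\le K\wedge k}\Gamma_i\Big]\le\Exp\Big[\sum_{i\le K\wedge k}G_i\Big]\le b+MBw .
\]
Letting $k\to\infty$, the conditional delay is at most $MBw+(b+MBw)/r'$. Since $MBw\le w^{5/4}=o(b)$ and $r'<I$ is arbitrary, the result follows.
\end{proof}

Theorem~\ref{th:LB}, Lemma~\ref{lem:FA} and Theorem~\ref{th:UB} together give our main result.

\begin{corollary}\label{cor:main}
Let $\cP$ be admissible and $b=\log\gamma$. For every admissible $\cQ$,
\[
\lim_{\gamma\to\infty}\frac{\cJ_\cQ(A^*,T^*)}{\log\gamma}
=\lim_{\gamma\to\infty}\frac{\inf_{(A,T)\in\cC'_\gamma}\cJ_\cQ(A,T)}{\log\gamma}
=\frac1{I(\cQ\|\cP)}.
\]
Under Assumption~\ref{ass:ren}, the same holds with $\cC_\gamma$ in place of $\cC'_\gamma$.
\end{corollary}

\begin{remark}
Suppose that $\cP$ and $\cQ$ consist of single memoryless systems, with densities $f_a^{\theta_0}$ and $f_a^\theta$. The chain rule gives $I=\sup_aD(f_a^\theta\|f_a^{\theta_0})/c(a)$. Thus the optimal delay found in \cite{vfm} is attainable for an arbitrary parameter set, countably many actions and unequal costs, without a second-moment condition.
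\end{remark}

\section{Finite-State Systems}\label{sec:fs}

In this section $\bA$ is finite and all costs equal 1. A finite-state system has a finite state set $\bS$ and a kernel $q(dx,s'\,|\,s,a)$, the joint law of the observation and the next state. Each initial distribution $\mu$ defines a system $Q_\mu$ through the filtering recursion, and we write $Q_s$ when $\mu$ is concentrated at $s$. The class $\cQ_q$ of all $Q_\mu$ is admissible.

Draw an edge from $s$ to $s'$ if some action leads from $s$ to $s'$ with positive probability. A \emph{terminal class} is a strongly connected set of states that no edge leaves. We call $q$ \emph{connected} if $\bS$ itself is a terminal class.

We compare OPC with an oracle. The oracle knows the pre-change system $P$, the kernel $q$, and the $\cF_{\nu-1}$-measurable distribution $\mu_\nu$ from which the post-change system would start at each time $\nu$. If the state is carried across the change-point, $\mu_\nu$ is its conditional law given $\cF_{\nu-1}$. Let $\tJ_q(A,T)$ be Lorden's delay in this model, and let $\tJ_q^*(\gamma)$ be its infimum subject to $\Exp^P[T]\ge\gamma$. Theorem~\ref{th:UB}, with $\cQ=\cQ_q$, also bounds $\tJ_q(A^*,T^*)$.

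\subsection{Hidden states after the change}

The rate $I$ must be guaranteed from the worst initial state by a policy that does not know this state. We show that within a terminal class it equals the rate from the best initial state, when that state is known. We assume neither aperiodicity nor stability of the post-change filter.

\begin{theorem}\label{th:hidden}
Let $\cP$ be forgetful with constant $\kappa$, fix $P\in\cP$, and let $\cQ=\cQ_q$. For each terminal class $C$ put
\[
u_n(C):=\max_{s\in C}\ \sup_\pi D\big(\cL_n^\pi(Q_s)\,\|\,\cL_n^\pi(P)\big),
\]
and assume that $u_1(C)<\infty$. Then:
\begin{itemize}
\item[(i)] $I=\min_CI_C$, where $I_C:=\lim_nu_n(C)/n=\inf_n(u_n(C)+\log\kappa)/n$.
\item[(ii)] If $q$ is connected, then $\tJ^*_q(\gamma)/\log\gamma\to1/I$ for every choice of the $\mu_\nu$. Thus OPC matches the oracle to first order.
\item[(iii)] If $\bX$ is finite, both classes are given by finite-state kernels with rational entries, and a rational $\kappa$ is given, then $I$ can be computed to any accuracy.
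\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: the best-state rate is rarely exceeded.} Fix $C$ and write $u_n=u_n(C)$, with $u_0=0$. For $\mu$ supported on $C$ and a policy $\pi$, let $L_t$ be the log-likelihood ratio of $Q_\mu$ against $P$ up to time $t$. The filter stays on $C$, and each residual of $P$ dominates $P/\kappa$. By the chain rule and convexity of the divergence,
\begin{equation}\label{eq:chain}
\Exp^{Q_\mu}[L_{t+n}-L_t\,|\,\cF_t]\le u_n+\log\kappa .
\end{equation}
Thus $u_n+\log\kappa$ is finite and subadditive, and the two expressions for $I_C$ agree. We claim that
\begin{equation}\label{eq:sc}
\sup_{\mu,\pi}\ \Exp^{Q_\mu}\big[(L_t-tI_C)^+\big]=o(t).
\end{equation}

Fix $n$, and split $L_t$ into $k=\lceil t/n\rceil$ increments $Z_j$ over blocks of length at most $n$. These increments are uniformly integrable, uniformly in $j$, $\mu$ and $\pi$. For the lower tail, a log-likelihood ratio satisfies $\Pro(Z_j<-z)\le e^{-z}$.

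For the upper tail, let $Q_s^{\mathbf a}$ and $P^{\mathbf a}$ be the laws of the observations under a fixed action word $\mathbf a$ of length at most $n$, and put $\bar Q^{\mathbf a}:=\sum_{s\in C}Q_s^{\mathbf a}$. On the event that block $j$ uses $\mathbf a$, the sub-probability law of its observations is at most $\bar Q^{\mathbf a}$, and $Z_j\le\log\kappa+\log(d\bar Q^{\mathbf a}/dP^{\mathbf a})$. The positive part of this bound is $\bar Q^{\mathbf a}$-integrable because $u_n<\infty$, and there are finitely many words.

Truncation at level $z$ and orthogonality of martingale differences give
\[
\Exp\Big|\sum_{j\le k}\big(Z_j-\Exp[Z_j\,|\,\cF_{(j-1)n}]\big)\Big|\le z\sqrt k+2k\sup_j\Exp\big[|Z_j|;\,|Z_j|>z\big].
\]
The left side is therefore $o(k)$, uniformly in $\mu$ and $\pi$. By \eqref{eq:chain}, the conditional means sum to at most $k(u_n+\log\kappa)$. Letting $t\to\infty$ and then $n\to\infty$ proves \eqref{eq:sc}.

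\emph{Step 2: from the best state, evidence grows steadily.} Fix an integer $m$ and let $\ell\to\infty$. Choose $s_C\in C$ and $\pi_C$, depending on $\ell$, so that $\Exp[L_{m\ell}]\ge u_{m\ell}-1$ from the initial state $s_C$. By \eqref{eq:chain}, for $1\le k\le m$,
\[
\Exp[L_{k\ell}]\ge u_{m\ell}-1-u_{(m-k)\ell}-\log\kappa=k\ell I_C-o(\ell).
\]
Together with \eqref{eq:sc}, this gives $\Exp|L_{k\ell}-k\ell I_C|=o(\ell)$. Hence, for $r<I_C$ and large $\ell$,
\begin{equation}\label{eq:track}
\Pro^{Q_{s_C}}\big(L_{k\ell}\ge rk\ell\ \text{ for }k=1,\ldots,m\big)\ge1/2 .
\end{equation}

\emph{Step 3: guessing the state.} Since $d_n\le u_n(C)$ for every $C$, we have $I\le\min_CI_C$. For the reverse inequality, let $0<r'<r<\min_CI_C$, and define a \emph{trial} as follows.

Choose a terminal class $C$ and an integer $i\in\{0,\ldots,|\bS|-1\}$ uniformly at random, and take $i$ uniformly random actions. Then start $\pi_C$, and compute $L$ as if the state were $s_C$. Check the inequalities in \eqref{eq:track} in turn, and stop at the first failure or after $m$ successes.

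Let $K$ be the number of successes, and put $G:=r\ell K-\log(\kappa(m+1))$. Under any member of $\cP$, Markov's inequality and (F) give $\Pro(K\ge k)\le\kappa e^{-rk\ell}$, so $\Exp[e^G]\le1$.

From any state, there is a terminal class all of whose states can be reached in fewer than $|\bS|$ steps. So, under any $Q_\mu$, the state is $s_C$ when $\pi_C$ starts with probability at least some $\delta>0$ that depends only on $q$. By \eqref{eq:track}, $\Exp[K]\ge\delta m/2$ for large $\ell$. The duration $\Gamma$ of the trial is at most $|\bS|+(K+1)\ell$, so
\[
\Exp^{Q_\mu}[G-r'\Gamma]\ge(r-r')\ell\delta m/2-r'(|\bS|+\ell)-\log(\kappa(m+1)).
\]
Choose $m$ with $(r-r')\delta m/2>r'$, and then $\ell$ so large that the right side is nonnegative.

Repeat trials as long as a further one is sure to end by time $n$, and add their scores. By optional stopping, this is a probe of length $n$ with expected score at least $r'(n-|\bS|-(m+1)\ell)$ under every $Q_\mu$. Hence $I\ge r'$, which proves (i).

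\emph{Step 4: the oracle.} Let $q$ be connected, $r>I$, $\epsilon\in(0,1)$, and $t:=\lfloor(1-\epsilon)\log\gamma/r\rfloor$. For a procedure with $\Exp^P[T]\ge\gamma$, take $m$ from Lemma~\ref{lem:block} with $N=t$, and let the change occur at $m+1$. Changing measure on $\{L_t\le rt\}$ and using (F), we get
\[
\Pro(T\le m+t\,|\,T>m)\le\kappa e^{rt}\,\frac t\gamma+\sup_{\mu,\pi}\Pro^{Q_\mu}(L_t>rt).
\]
The first term vanishes by the choice of $t$, and the second by \eqref{eq:sc} and (i). So the delay is at least $(1-o(1))t$. Letting $r\downarrow I$ and $\epsilon\downarrow0$, and using Theorem~\ref{th:UB}, proves (ii).

\emph{Step 5: computation.} The divergence under a randomized policy is an average of divergences under nonrandomized ones, of which there are finitely many on each horizon. So $u_n(C)$ is computable, and (i) gives computable upper bounds with infimum $I$. For each probe constructed in the proof of Lemma~\ref{lem:list}, the number $\min_s\Exp^{Q_s}[g]/(n+1)$ is computable. By Lemmas~\ref{lem:dual} and~\ref{lem:list}, these numbers have supremum $I$. Enumerating both families until they are within the desired accuracy proves (iii).
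\end{proof}

\subsection{Observed states and the price of not knowing the change}

Now let the observation be the new state. The initial state $X_0$ is known, and the state is carried across the change-point. The pre-change transition kernel $p$ is connected, but it may have zero entries, so (F) may fail. We build OPC for the class $\cP$ generated by $p$ with all initial distributions.

Let $\Theta$ be the set of all kernels $q\ne p$ with $q(\cdot|s,a)\ll p(\cdot|s,a)$ for all $s,a$. For $q\in\Theta$ put $\rho(s,a):=D(q(\cdot|s,a)\|p(\cdot|s,a))$. For a terminal class $C$ of $q$, let
\[
J_C:=\max_y\sum_{s\in C,\,a\in\bA}y(s,a)\rho(s,a),\qquad J(q):=\min_CJ_C,
\]
where $y$ ranges over the probability distributions on $C\times\bA$ with $\sum_ay(s',a)=\sum_{s,a}y(s,a)q(s'|s,a)$ for all $s'\in C$.

We use two standard facts on communicating Markov decision processes \cite[Ch.~8--9]{puterman}. A stationary policy has long-run average reward $J_C$ from every state of $C$. Also, there is a function $\phi$ on $C$ such that
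\begin{equation}\label{eq:bias}
\rho(s,a)+\sum_{s'}q(s'|s,a)\phi(s')\le J_C+\phi(s),\qquad s\in C,\ a\in\bA .
\end{equation}

Note that $J(q)>0$. Indeed, uniformly random actions give a feasible $y$ with full support, so $J_C=0$ forces $q=p$ on $C\times\bA$. No $p$-edge then leaves $C$, so $C=\bS$ and $q=p$.

\begin{theorem}\label{th:mdp}
In the setting of this subsection:
\begin{itemize}
\item[(i)] OPC with $b=\log\gamma$ satisfies $\tJ_q\le(1+o(1))\log\gamma/J(q)$ for every $q\in\Theta$.
\item[(ii)] If a family of procedures has MTFA at least $\gamma$ and $\tJ_q=\gamma^{o(1)}$ for every $q\in\Theta$, then it satisfies $\tJ_q\ge(1-o(1))\log\gamma/J(q)$ for every $q\in\Theta$.
\item[(iii)] For every integer $k\ge2$ there are $p$ and $q$ with $J(q)=\log2$ and $\tJ_q^*(\gamma)\le\lceil\log_k(2\gamma)\rceil$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) After an arbitrary first action, act uniformly at random outside the terminal classes of $q$, and optimally inside each of them. Under $q$, a terminal class is reached in bounded expected time. Put
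\[
\Lambda:=\prod_{t=2}^n\frac{q(X_t|X_{t-1},A_t)}{p(X_t|X_{t-1},A_t)},\qquad g:=\log\frac{1+\Lambda}2,
\]
with $0/0=0$. This is a probe, with expected score at least $nJ(q)-o(n)$ from every initial state. So $I\ge J(q)$, and Theorem~\ref{th:UB} applies.

(ii) Let $J_C=J(q)$. Let $q'$ agree with $q$ on $C\times\bA$ and with $p$ elsewhere. Then $q'\in\Theta$, and we use it to show that the procedure must visit $C$ before the change.

Fix $r>J_C$ and $\epsilon\in(0,1)$. Put $t:=\lfloor(1-\epsilon)\log\gamma/r\rfloor$ and $N:=\lceil4\tJ_{q'}\rceil=\gamma^{o(1)}$. By Lemma~\ref{lem:block}, for large $\gamma$ there is $m$ with
\[
\Pro^P(T\le m+N+t\,|\,T>m)\le\alpha:=(N+t)/\gamma\le1/4 .
\]
Let $\sigma$ be the first time $n\ge m$ with $X_n\in C$, and condition on $T>m$. After a change to $q'$ at time $m+1$, Markov's inequality gives $T\le m+N$ with probability at least $3/4$.

Up to time $\sigma$, the law under this change agrees with $\Pro^P$. The event $\{T\le\sigma\wedge(m+N)\}$ therefore has probability at most $1/4$ under both. Consequently, the event $\{\sigma<T,\ \sigma<m+N\}$ has probability at least $1/2$ under both. It follows that, for some $j\in[m,m+N)$, the event $E:=\{\sigma=j<T\}\in\cF_j$ has positive probability and
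\[
\Pro^P(T\le j+t\,|\,E)\le2\alpha .
\]

Now let the change to $q$ occur at time $j+1$. On $E$ the state remains in $C$. By \eqref{eq:bias}, the log-likelihood ratio of the next $t$ steps is at most $tJ_C+O(1)$ plus a martingale with bounded increments. A change of measure and Chebyshev's inequality give
\[
\Pro(T\le j+t\,|\,E)\le2\alpha e^{rt}+O(1/t)\to0 .
\]
Thus $\tJ_q\ge(1-o(1))t$. Let $r\downarrow J_C$ and $\epsilon\downarrow0$.

(iii) A state consists of a site in $\{1,2\}$ and a symbol in $\{1,\ldots,k\}$. Before the change, the action \emph{stay} keeps the site, the action \emph{move} redraws it uniformly, and each symbol is drawn uniformly and independently. After the change the site never changes. The symbol is then always 1 at site 1, and uniform at site 2. The two sites are the terminal classes, with values $\log(2k)$ and $\log2$.

Let $L:=\lceil\log_k(2\gamma)\rceil$. Play \emph{move} once and then \emph{stay} forever. Stop as soon as site 2 is observed, or the symbol 1 has appeared $L$ times in a row. From any initial state, the MTFA is at least $k^L/2\ge\gamma$. The delay is at most $L$.
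\end{proof}

\begin{remark}
The proof of (ii) uses only the kernels $q$ and $q'$. By (iii) with $k\ge3$, the simultaneous oracle optimality shown in \cite{vfm} therefore fails for controlled Markov chains, already with two post-change parameters. The example also shows that Assumption~\ref{ass:ren} cannot be dropped from Theorem~\ref{th:LB}. Starting both systems at site 2 gives $I\le\log2$, whereas the last procedure belongs to $\cC_\gamma$ and has $\cJ_{\cQ_q}\le L$.
\end{remark}

\subsection{Hidden states before the change}

By Theorem~\ref{th:hidden}, hidden memory after the change leaves the optimal constant computable. We now show that one hidden bit before the change can make it uncomputable.

A \emph{probabilistic automaton} has a finite state set $Z$, an initial state $z_0$, a set of accepting states, and a rational stochastic matrix for each letter of a finite alphabet. Its \emph{value} $v$ is the supremum, over all words, of the probability of ending in an accepting state. We use the theorem of Condon and Lipton \cite{cl}, for which \cite[Sec.~4]{rote} gives a full proof: for each fixed $\epsilon\in(0,1/2)$, no algorithm distinguishes the automata with $v\le\epsilon$ from those with $v\ge1-\epsilon$.

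\begin{theorem}\label{th:undec}
Fix an integer $k>48$. Consider pairs of known, connected finite-state systems with rational kernels and binary observations, in which the pre-change system has two states and the state is carried across the change-point. No algorithm distinguishes the pairs with
\begin{equation}\label{eq:fast}
I\ge\frac k4\log2\quad\text{and}\quad\limsup_{\gamma\to\infty}\frac{\tJ_q^*(\gamma)}{\log_2\gamma}\le\frac4k
\end{equation}
from the pairs with
\begin{equation}\label{eq:slow}
I\le3\log2\quad\text{and}\quad\liminf_{\gamma\to\infty}\frac{\tJ_q^*(\gamma)}{\log_2\gamma}\ge\frac1{12}.
\end{equation}
Here $I$ refers to the two classes obtained by allowing all initial distributions.
\end{theorem}

\begin{proof}
Take an automaton and delete its unreachable states. We may assume that both accepting and rejecting states remain, since otherwise $v$ is known. The actions are the letters together with \emph{wait}, \emph{test} and \emph{reset}. In both systems, the observation is emitted from the new state.

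The pre-change system has states 0 and 1, with a uniform initial state. The action \emph{reset} redraws the state uniformly, and all other actions keep it. State $i$ emits $1-i$ with probability $2^{-k}$, and emits $i$ otherwise.

The post-change system has state set $Z\cup\{0,1\}$. The action \emph{reset} leads to $z_0$. From a state of $Z$, a letter acts as in the automaton, and \emph{test} leads to 1 if the state is accepting and to 0 otherwise. In all other cases the state is kept. State 1 emits 1, and every other state emits 0. Both systems are connected.

\emph{If $v\ge1/2$, then \eqref{eq:fast} holds.} Take a word with acceptance probability $v'$, and let $t$ be large. Play \emph{reset}, then the word, then \emph{wait} until $t$ steps have passed. Next play \emph{test}, followed by $t-1$ times \emph{wait}.

Let $E$ be the event that the observations are $t$ zeros followed by $t$ ones. From any initial state, $E$ has probability $v'$ after the change and at most $2^{-kt}$ before it. Thus $g:=\log\big((1+2^{kt}\mathbb I_E)/2\big)$ defines a probe of length $2t$, with expected score at least $(v'kt-1)\log2$. Hence $I\ge(vk/2)\log2$, and Theorem~\ref{th:UB} gives \eqref{eq:fast}.

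\emph{If $v\le1/k$, then \eqref{eq:slow} holds.} Start both systems in the same state $i\in\{0,1\}$ and apply any policy for $t$ steps. We claim that the divergence of the post-change law from the pre-change law is at most $3t\log2$.

Split time into episodes, starting a new one at each \emph{reset}. The pre-change likelihood is a product over episodes. Before the first \emph{reset} the post-change system emits only $i$, and each such step has pre-change likelihood at least $1/2$. A later episode with $t_0$ zeros and $t_1$ ones has pre-change likelihood at least
\[
\tfrac12\cdot2^{-(t_0+t_1)}\cdot2^{-k(t_0\wedge t_1)} .
\]
The post-change likelihood is at most 1, and there are at most $t$ such episodes. So the divergence is at most $\big(2t+k\,\Exp\sum(t_0\wedge t_1)\big)\log2$, with the sum taken over these episodes.

In an episode, $t_0\wedge t_1$ is zero unless the first \emph{test} accepts. In that case it is at most the number of steps in the episode before this \emph{test}. The observations in those steps are all zero, whatever the state of the automaton. Given the record and the decision to test, the acceptance probability is therefore that of the word played since the \emph{reset}, which is at most $v$. Hence $\Exp\sum(t_0\wedge t_1)\le vt\le t/k$. This proves the claim, and it follows that $I\le3\log2$.

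Now take a procedure with MTFA at least $\gamma$, and put $t:=\lceil2\tJ_q\rceil$. We may assume $t\le\log^2\gamma$. Take $m$ from Lemma~\ref{lem:block} with $N=t$, and condition on $T>m$. The event $\{T\le m+t\}$ has probability at most $t/\gamma$ without a change, and at least $1/2$ after a change at $m+1$.

The record up to time $m$ and the state at time $m$ have the same joint law in the two cases. By the claim, convexity, and the data-processing inequality,
\[
3t\log2\ \ge\ \tfrac12\log(\gamma/t)-\log2 .
\]
Thus $t\ge(1/6-o(1))\log_2\gamma$, which gives \eqref{eq:slow}.

An algorithm that distinguishes \eqref{eq:fast} from \eqref{eq:slow} would therefore contradict the theorem of Condon and Lipton with $\epsilon=1/k$.
\end{proof}

Since $k$ is arbitrary, neither $I$ nor the oracle's first-order delay can be approximated within any fixed factor. In particular, the limit in \eqref{eq:I} cannot be replaced in general by an expression that an algorithm can evaluate.

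\section{Conclusions}\label{sec:concl}

For admissible classes of controlled systems, we found the first-order minimax delay under a constraint on the false alarm rate, and under the MTFA constraint when Assumption~\ref{ass:ren} holds. One procedure attains it for all post-change classes. For finite-state systems, the comparison with an oracle depends on the pre-change dynamics. If they are forgetful, there is no first-order loss for connected post-change systems with finite divergences. Otherwise the loss can be arbitrarily large, and the optimal constant can be uncomputable.

Our results are of first order only, and the convergence is not uniform in $\cQ$. The full list of probes serves to prove attainability and is not meant for implementation. The proof of Theorem~\ref{th:UB} applies equally to a short list of probes chosen for an application, with $I$ replaced by the largest claim that its probe justifies. Two questions remain open: the second-order term for hidden systems, and the optimal delay under the MTFA constraint for general pre-change classes that violate Assumption~\ref{ass:ren}.

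\appendix

\begin{proof}[Proof of the first statement of Lemma~\ref{lem:dual}]
Fix $n$ and $\pi$. By Assumption~\ref{ass:adm}(b), the members of $\cP_n^\pi$ and $\cQ_n^\pi$ have densities with values in $[0,1]$ with respect to one finite measure $\lambda$. The two sets are then convex, closed and bounded in $L^2(\lambda)$, and hence weakly compact.

For bounded $\cF_{\tau_n}$-measurable $g$, put
\[
F(g;\xi,\zeta):=\int g\,d\xi-\int e^g\,d\zeta+1 .
\]
The variational formula for the divergence states that $\sup_gF(g;\xi,\zeta)=D(\xi\|\zeta)$. The function $F$ is concave in $g$, and affine and weakly continuous in $(\xi,\zeta)$. By the minimax theorem \cite{fan},
\[
\min_{\xi,\zeta}D(\xi\|\zeta)=\sup_g\Big\{\inf_{Q\in\cQ}\Exp^Q[g]-\sup_{P\in\cP}\Exp^P[e^g]+1\Big\}.
\]
The best constant to add to $g$ is the one that makes $\sup_P\Exp^P[e^g]=1$. So the right side is the supremum of $\inf_Q\Exp^Q[g]$ over the probes with policy $\pi$. Now take the supremum over $\pi$.
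\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:list}]
On $[0,1]$, take the algebra generated by intervals with rational endpoints. On $\bX$, take any countable generating algebra. Call a function on a finite product of these spaces \emph{simple} if it takes finitely many values, each on a set in the product algebra.

For each $n$, consider the policies whose first $n$ decision functions are simple. Consider also the tuples $(\psi_1,\ldots,\psi_n)$ in which $\psi_t$ is a simple, rational-valued function of the record up to time $t$. Each such policy and tuple define a probe of length $n$, with score
\begin{equation}\label{eq:norm}
\psi_{\tau_n}-\log\sup_{P\in\cP}\Exp^P\big[e^{\psi_{\tau_n}}\big].
\end{equation}
This is a countable set of probes that does not depend on $\cQ$.

Let $\cQ$ be admissible and $0<r<I$. By Lemma~\ref{lem:dual}, some probe $(\pi,g)$ of some length $n$ has $\inf_Q\Exp^Q[g]>r(n+\bar c)$. Write $g=g_{\tau_n}$, where $g_t$ is $\cF_t$-measurable and $|g_t|\le H$ for an integer $H$. Let $\lambda$ be a finite measure with $\cL_n^\pi(R)\le\lambda$ for all $R\in\cP\cup\cQ$.

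Fix $\epsilon>0$. Since $\bA$ is countable, there are a simple policy $\pi'$ and simple rational-valued functions $|\psi_t|\le H$ with the following property. Outside a set of records of $\lambda$-measure at most $\epsilon$, the policies $\pi$ and $\pi'$ take the same first $n$ actions, and $|\psi_t-g_t|\le\epsilon$ for all $t\le n$.

Under any $R\in\cP\cup\cQ$, couple the two policies so that they receive the same randomization variables, and the same observations as long as their actions agree. With probability at least $1-\epsilon$, the records and the times $\tau_n$ coincide, and $\psi_{\tau_n}$ differs from $g$ by at most $\epsilon$.

As $\epsilon\to0$, the expectations of $\psi_{\tau_n}$ and $e^{\psi_{\tau_n}}$ under $\pi'$ therefore converge to those of $g$ and $e^g$ under $\pi$, uniformly in $R$. For small $\epsilon$, the score \eqref{eq:norm} has expectation at least $r(n+\bar c)$ under every $Q\in\cQ$.
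\end{proof}

\end{document}
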